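# The Probability of Winning Majority-based Preference Diffusion on a Small Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In majority-based preference diffusion, each node of an undirected $n$-node graph ranks $\alpha$ alternatives and repeatedly aligns a random adjacent pair with the majority of its neighbors. A briber pays one unit for each position by which a favored alternative is lifted in an initial ranking, and has no control over the other alternatives. Zehmakan proved that a *certain* win costs at least $\sqrt n(\alpha-1)$. We show how far certainty can be weakened in this bound, for both synchronous and asynchronous updates.

For every $\alpha\ge10$, winning with probability $0.9$ requires paying $\Omega(\sqrt n)$ nodes.

Next, let $\alpha\to\infty$ with $\log n/\log\alpha\to\infty$, and let the budget be $c\sqrt n(\alpha-1)$ for a fixed $0<c<1$. The best winning probability over all graphs is then $\exp(-\alpha+O(\sqrt\alpha))$. For $c<1/\sqrt3$ it is $(1+o(1))e^{4/3-\alpha}$, which is already attained by bribing a single node. For $1/\sqrt3<c<1/\sqrt2$ it is $(2+o(1))e^{4/3-\alpha}$.

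## 1 Introduction

People revise their views after talking to those around them, so a campaign that persuades a few well-placed individuals may end up persuading a whole community. How small such a group can be is a basic question in distributed computing and in computational social choice.

The standard abstraction is a graph whose nodes follow the majority of their neighbors. When an opinion is a ranking, a natural rule is to follow the majority on one adjacent pair of alternatives at a time. This is the Preference Diffusion model of [6, 3].

Zehmakan [11] found the minimum cost, over all graphs, of making an alternative win in this model. The definition there demands a win for every outcome of the random choices. The proof accordingly uses a very unlikely schedule, in which bribed nodes update while everyone else waits. A real campaign would accept some risk, and the exact schedule can matter enormously: with two alternatives and simultaneous updates, 18 nodes can take over arbitrarily large graphs [1].

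In this paper we ask how much a briber can save by accepting risk. When there are many alternatives, almost nothing is saved until the acceptable winning probability falls to about $e^{-\alpha}$. At that point one bribed node is enough.

### 1.1 Preliminaries

**Graph Definitions.** Let $G=(V,E)$ be a simple connected undirected graph with $n\ge2$ nodes. We write $d(v)$ for the degree of $v$ and $d_A(v)$ for its number of neighbors in a set $A$. The number of edges leaving $A$ is $\partial(A)$.

The *potential* of $A$ is $\Phi(A):=|A|+\partial(A)$. Thus $\Phi(V)=n$, and for $v\notin A$,
$$\Phi(A\cup\{v\})-\Phi(A)=1+d(v)-2d_A(v).\tag{1}$$
This *increment* can only decrease as $A$ grows. Hence adding several nodes at once changes $\Phi$ by at most the sum of their increments.

**Preference Diffusion Model.** Each node holds a strict order on $\alpha\ge3$ alternatives. An updating node selects a uniformly random pair of alternatives. It swaps them if they are adjacent in its order and more than half of its neighbors order them the other way. In the asynchronous model (APD), one uniformly random node updates per round. In the synchronous model (SPD), all nodes do. Every result below holds for both models.

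**Cost and Winning.** Fix a favored alternative $a$. A *placement* gives each node a height $h(v)\in\{0,\dots,\alpha-1\}$, the number of alternatives that $v$ initially ranks below $a$. Its *cost* is $\sum_v h(v)$, and $v$ is *paid* if $h(v)>0$.

A node is *black* while it ranks $a$ first, and $a$ *wins* if eventually all nodes are black. Let $\mathrm{win}(G,h)$ be the minimum probability that $a$ wins, over all initial profiles that agree with $h$. The *solutions* of [11] are the placements with $\mathrm{win}(G,h)=1$. We study
$$\mathcal W(n,\alpha,c):=\max\{\mathrm{win}(G,h):\ G\text{ has }n\text{ nodes and }h\text{ costs at most }c\sqrt n(\alpha-1)\}.$$

**Clocks.** We run APD in continuous time, with an independent rate-1 Poisson process for every node and pair. In SPD, round $i$ takes place at time $ip$, where $p:=1/\binom\alpha2$. Every positive integer is then the time of a round. We write $t-$ for the moment just before $t$.

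Suppose each node has one *designated* pair, determined by the current profile. A node *rings* when it selects its designated pair. The rings of different nodes are independent. They form rate-1 Poisson processes in APD and Bernoulli($p$) sequences in SPD. Let $N_v(t)$ count the rings of $v$ in $(0,t]$, and put
$$F(t):=\mathbb P[N_v(t)\ge\alpha-1],\qquad \mu:=\alpha-\tfrac43 .$$
Let $\Psi$ be the standard normal distribution function. The following estimates are proved in Appendix A.1.

**Lemma 1.** *Fix $0<\delta<1$ and $z\in\mathbb R$, and let $\alpha\to\infty$.*

1. *$\mathbb P[N_v(t)=0]=(1+o(1))e^{-t}$ uniformly for $t\le2\alpha$. This probability is at most $e^{-t}$ for integer $t$. Also, $\mathbb E[x^{N_v(t)}]\le e^{(x-1)t}$ for $x\ge1$.*
2. *$F(\alpha+(z+o(1))\sqrt\alpha)\to\Psi(z)$.*
3. *For large $\alpha$, $F(\mu-\delta)\le\frac12-\frac2\alpha$ and $F(\mu+\delta)\ge\frac12+\frac2\alpha$.*

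**The Aligned Profile.** All our upper bounds use the initial profile in which every node orders the alternatives other than $a$ in the same way. That common order never changes.

The height of $a$ at a node can then rise only if a strict majority of its neighbors have greater height. It can fall only if a strict majority have smaller height. So at most one pair can change a node's order, and we designate that pair whenever it exists. Orders now change only at rings, and two facts follow.

- **(B1)** If $v$ is black just after it rings, then at least half of its neighbors were black just before. If $v$ was not black just before, then more than half were.
- **(B2)** A node $v$ is black at time $t$ only if $N_v(t)\ge\alpha-1-h(v)$.

**Some Useful Inequalities.** The *Azuma–Hoeffding inequality* says that a sum of $m$ martingale differences, each of absolute value at most $b$, is at least $x>0$ with probability at most $\exp(-x^2/(2mb^2))$. We also apply it to sums of independent indicators.

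For an integer $i\ge\lambda+1$, a binomial variable of mean $\lambda$ is no more likely to reach $i$ than a Poisson variable of mean $\lambda$ [7].

**Assumptions.** In Sections 3 and 4, $c$ is fixed, $\alpha\to\infty$ and $\log n/\log\alpha\to\infty$. An error $o(1)$ is thus below any given constant once $\alpha\ge C$ and $n\ge\alpha^C$, for a suitable $C$. In particular, the results cover large constant $\alpha$ with $n\to\infty$. All estimates are uniform over graphs and placements. The notation $O(\epsilon)$ hides only absolute constants.

### 1.2 Our Contribution

The lower bound and the example in [11] show that $\mathcal W<1$ for $c<1$, and that $\mathcal W=1$ for $c>1$ and large $n$. That paper remarks that most of its results survive a relaxed definition of a solution, but does not formulate or prove such a version.

*Can a small group win with good probability?* Not if $\alpha\ge10$. On every graph, a placement that pays $k$ nodes has $\mathrm{win}(G,h)\le0.7+14k^2/n$ (Theorem 1).

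*What is the best chance below the price of a certain win?* In the asymptotic regime above, Theorems 2–4 give the following answer.

| Budget $c\sqrt n(\alpha-1)$ | Best winning probability $\mathcal W(n,\alpha,c)$ |
|---|---|
| $0<c<1/\sqrt3$ | $(1+o(1))\,e^{4/3-\alpha}$ |
| $1/\sqrt3<c<1/\sqrt2$ | $(2+o(1))\,e^{4/3-\alpha}$ |
| any $0<c<1$ | $\exp(-\alpha+O(\sqrt\alpha))$ |
| $c>1$ (known [11]) | $1$ |

The bound $\sqrt n(\alpha-1)$ therefore holds, up to a factor $1-o(1)$, even for a briber who is content with probability $e^{-0.99\alpha}$. It fails completely at probability $e^{-\alpha}$, where it suffices to pay $\alpha-1$ to the center of a star. The first row says that this one bribe is asymptotically as good as any use of $0.57\sqrt n$ times as much money, on any graph.

The reason is a race. A bribed node without enough support stops being black at its first ring, while an unpaid node needs $\alpha-1$ rings to become black. We show that a cheap win essentially requires some node of very high degree to stay silent for about $\alpha$ time units. The exact constants come from finding how long it must be silent, and how many nodes of one graph can play this role.

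### 1.3 Related Work

The model was introduced for complete graphs in [6] and extended to directed graphs by Brill et al. [3]. The closest work is [11], which introduced the cost problem on undirected graphs.

*How small can a winning set be?* With two opinions, winning sets are called dynamic monopolies. Peleg [9] proved an $\Omega(\sqrt n)$ bound for monotone ones, and Berger [1] constructed non-monotone ones of constant size. Square-root bounds return when a node needs the support of more than three quarters of its neighbors [1, 10].

We borrow the potential $\Phi$ and the estimate behind (3) from these proofs. There the potential never increases. Here it does increase, and most of our work goes into bounding the increase. The use of a bribed clique as a permanent source of support is taken from [10, 11].

*What if opinions have several levels?* Brunetti et al. [4] study minimum-weight monopolies in which the levels of nodes can only increase. The aligned profile gives a reversible, randomly timed relative of their process.

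*What is known about winning with some probability?* Majority dynamics has been analyzed with random initial opinions or on random graphs, cf. [8, 2]. In our problem the graph and the placement are chosen in the briber's favor, and only the updates are random. We are not aware of earlier bounds on the winning probability in this setting.

## 2 Winning with Constant Probability

We first give a way to track the black nodes, which is used throughout. A growing set $B_t$ records nodes that have been black after a ring. A shrinking set $R_t$ holds nodes that may be black only because they have not rung lately.

Suppose that at time $T$ all black nodes lie in $B_T\cup R$. For $t\ge T$, let $R_t$ be the set of nodes of $R$ with no ring in $(T,t]$. A node $v\notin B_T$ *joins* at the time $\tau_v$ of its first ring after $T$ that leaves it black, with $\tau_v=\infty$ if there is none. Put $B_t:=B_T\cup\{v:\tau_v\le t\}$. For a node $v$ that joins, put
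$$r(v):=d_{R_{\tau_v-}}(v),\qquad \Delta(v):=1+d(v)-2d_{B_{\tau_v-}}(v).$$

**Lemma 2.** *In the aligned profile, all nodes that are black at a time $t\ge T$ lie in $B_t\cup R_t$. If $a$ wins, then almost surely $B_t=V$ for large $t$. Moreover,*
$$\Phi(B_t)\le\Phi(B_T)+\sum_{\tau_v\le t}\Delta(v),\qquad \Delta(v)\le2r(v)+\mathbf 1[v\in R_{\tau_v-}].\tag{2}$$

*Proof.* A black node that has rung since $T$ was black after its last ring, so it is in $B_t$. Any other black node was black at time $T$, so it is in $B_T\cup R_t$. If $a$ wins, every node eventually rings while black.

The first inequality follows from (1). By (B1), we have $2d_{B_{\tau_v-}}(v)+2r(v)\ge d(v)$. This is strict unless $v$ was already black, in which case $v\in R_{\tau_v-}$. ∎

**Theorem 1.** *Let $\alpha\ge10$. If a placement $h$ on an $n$-node graph $G$ pays $k$ nodes, then $\mathrm{win}(G,h)\le0.7+14k^2/n$. In particular, $\mathrm{win}(G,h)\ge0.9$ requires $k\ge\sqrt{n/70}$.*

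*Proof.* Take $T=4$. Let $R$ consist of the paid nodes with $N_v(4)=0$ and the unpaid nodes with $N_v(4)\ge9$. We have $e^{-4}<0.019$, and a Poisson variable of mean 4 reaches 9 with probability less than $0.022$. So nodes lie in $R$ independently, each with probability at most $q:=0.022$.

Let $B_4$ consist of the paid nodes that have rung by time 4 and are black at that time. By (B2), Lemma 2 applies.

A paid node of degree $d\le4k$ contributes at most $5k$ to $\Phi(B_4)$. One of degree $d>4k$ lies in $B_4$ only if at least $d/4$ of its neighbors lie in $R$, by (B1) and (B2). By Chebyshev's inequality, this has probability at most $q/(d(1/4-q)^2)<1/(2d)$. Hence $\mathbb E[\Phi(B_4)]\le5k^2$.

Let $X_t:=\Phi(B_t)+|R_t|$. A joining node $v$ raises $X_t$ by at most $2r(v)$, since it leaves $R_t$ if it was there. Fix $t\ge4$, a round time in the case of SPD, and put $s:=e^{-(t-4)/2}$. Nodes lie in $R_t$ independently, each with probability at most $qs^2$.

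Consider a node of degree $d$, with $b$ neighbors in $B_t$ and $r$ neighbors in $R_t$. It can join only if $b+r\ge d/2$, and in that case
$$2r\le\tfrac s2\,b+2.5\,(r-sd/10)^+ .$$
Since $(x-y)^+\le x^2/(4y)$ for $y>0$,
$$2.5\,\mathbb E\big[(r-sd/10)^+\big]\le\frac{2.5\,\mathrm{Var}[r]}{4(sd/10-\mathbb E[r])}\le\frac{2.5\,qs}{4(0.1-q)}\le0.18\,s.$$

The values $b$ of the nodes outside $B_t$ sum to $\partial(B_t)\le X_t$. Thus $\mathbb E[X_t]+0.36n$ grows at relative rate at most $s/2$. In SPD this means a factor of at most $1+ps/2$ per round. The integral of $s/2$ over $t\ge4$ is 1, and the corresponding sum in SPD is at most $1+p/2\le1+1/90$. As $e^{1+1/90}<2.75$, we obtain for all $t$
$$\mathbb E[X_t]\le2.75\,(5k^2+0.022n+0.36n)-0.36n\le0.7n+14k^2 .$$
If $a$ wins, then $X_t\ge n$ for all large $t$. Fatou's lemma finishes the proof. ∎

## 3 Winning with Small Probability

The main ingredient of this section is Proposition 1. It shows that, except with tiny probability, only one node can cause a substantial increase of the potential. Theorem 2 then bounds the winning probability, and Theorem 3 gives the constructions.

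### 3.1 Reduction to a Single Hub

Fix $0<c<1$, put $\gamma:=c^2$, and let $\epsilon>0$ be a sufficiently small constant. Consider the aligned profile for a placement of cost at most $c\sqrt n(\alpha-1)$. At most $\alpha\sqrt n$ nodes are paid. We call an event *negligible* if its probability is $O(e^{-1.4\alpha})$.

**The Core.** Let $S^+$ be the set of nodes with $h(v)\ge(1-\epsilon)(\alpha-1)$. Then $|S^+|\le k:=c\sqrt n/(1-\epsilon)$. Let $S$ consist of the nodes of $S^+$ with at most $(1+\epsilon)k$ neighbors outside $S^+$. We have
$$\Phi(S)\le|S|\big(1+(2+\epsilon)k-|S|\big)\le(1+\epsilon)k^2+k\le(\gamma+O(\epsilon))n.\tag{3}$$

**Degrees.** Choose $D\in\{\alpha^{12\cdot3^i}:0\le i<\lceil3/\epsilon\rceil\}$ so that
$$\text{at most }\epsilon n\text{ nodes of degree 3 have a neighbor with degree in }[D^{1/3},D).\tag{4}$$
Such a $D$ exists because these intervals are disjoint, and a node of degree 3 is counted for at most three of them. Property (4) is used only in Section 4. Note that $D$ is bounded by a fixed power of $\alpha$, and that $n$ eventually exceeds every fixed power of $D$.

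A node is *small* if its degree is less than $D$, and *large* otherwise. A *hub* is a node with at least $n/D^2$ small neighbors. There are at most $D^3$ hubs. They are large, and they lie outside $S$, whose nodes have degree $O(\sqrt n)$.

**Random Sets.** Put $T_0:=\lfloor\epsilon(\alpha-1)/4\rfloor$ and $T_1:=\lfloor3\alpha/4\rfloor$. Let $R$ consist of the nodes in $S^+$ with $N_v(T_0)=0$ and the nodes outside $S^+$ with $N_v(T_0)\ge\epsilon(\alpha-1)$. By Lemma 1, the latter event has probability at most $2^{-4T_0}e^{T_0}\le e^{-T_0}$.

Define $R_t$, $B_t$, $\tau_v$, $r(v)$ and $\Delta(v)$ as in Section 2, with $T=T_0$ and $B_{T_0}=S$. The events $v\in R_t$ are independent, and
$$\mathbb P[v\in R_t]\le e^{-t}\quad\text{for integers }t\ge T_0.\tag{5}$$

Let $J$ be the set of small nodes $v$ for which at least one of the following holds:

- $v$ is paid;
- $v\in R$;
- $N_v(T_1)\ge\alpha-1$;
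- $v$ has a neighbor in $R$ that is not a hub.

Small nodes outside $J$ are *ordinary*. For an integer $t\ge T_0$, a large node $v$ is *$t$-crowded* if $d_{R_t}(v)>d(v)/t^3$. Let $Y$ be the sum of $d_{R_t}(v)$ over all pairs $(t,v)$ such that $v$ is $t$-crowded.

The next lemma consists of tail estimates and is proved in Appendix A.2.

**Lemma 3.** *Outside a negligible event, the following hold.*

1. *All nodes that are black at time $T_0$ lie in $S\cup R$.*
2. *$|R|\le\epsilon n/D$ and $|J|\le4\epsilon n/D$.*
3. *$R_{T_1}$ contains at most one hub.*
4. *$Y\le n/D$.*

When these statements hold, Lemma 2 applies. Define $y(v):=D$ for $v\in J$, and $y(v):=2r(v)+\mathbf 1[v\in R]$ for each large node that joins. Put $y(v):=0$ otherwise. Every joining node that is not ordinary has $\Delta(v)\le y(v)$.

An ordinary node can join only after $T_1$, by (B2). Its only possible neighbor in $R_{T_1}$ is the single hub there. Hence
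$$\Delta(v)\le2\cdot\mathbf 1[v\text{ is adjacent to a hub in }R_{\tau_v-}]\quad\text{for ordinary }v.\tag{6}$$

**Proposition 1.** *Outside a negligible event, the statements of Lemma 3 hold and $\sum_v y(v)\le5\epsilon n$. Moreover, $J$ and the large nodes of $B_{2\alpha}$ number at most $\alpha^3n/D$ in total.*

*Proof.* Call $v$ *ripe* at time $s$ if $\Phi(B_{s-})\le4n$, $v\notin B_{s-}$ and $d_{B_{s-}}(v)\ge d(v)/3$. Ripeness is determined by the past, and the ripe nodes always have total degree at most $12n$.

For an integer $t\ge T_0$, let $M_t$ be the sum of $d(v)$ over all rings in $(t,t+1]$ of nodes $v$ that are ripe when they ring. We have $e^x-1\le(e-1)x$ on $[0,1]$. So, as this sum accumulates, the expectation of $\exp(M_t/(12n))$ grows at relative rate at most $e-1$. In SPD, independence of the rings bounds the factor per round by $e^{p(e-1)}$. Thus $\mathbb E[\exp(M_t/(12n))]\le e^{e-1}$ in both models. By Markov's inequality and a union bound, outside a negligible event,
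$$M_t\le12n(2\alpha+t)\quad\text{for all integers }t\ge T_0 .$$

We show by induction over the joining times that $\Phi(B_s)\le4n$ throughout. Suppose this holds before time $s$. Let $v$ be a large node with $\tau_v\le s$ and $\tau_v\in(t,t+1]$. If $v$ is not $t$-crowded, then $r(v)\le d(v)/t^3$, so (B1) shows that $v$ is ripe when it joins. Therefore
$$\sum_{v\text{ large},\ \tau_v\le s}r(v)\le Y+\sum_{t\ge T_0}\frac{12n(2\alpha+t)}{t^3}=o(n).$$
With Lemma 3(2), the values $y(v)$ on $J$ and on these large nodes sum to at most $5\epsilon n$. Now (2), (3) and (6) give $\Phi(B_s)\le(\gamma+O(\epsilon)+2)n\le4n$. This completes the induction and proves the bound on $\sum_v y(v)$.

Finally, a large node that joins in $(t,t+1]$ contributes at least 1 to $Y$ or at least $D$ to $M_t$. The required count is thus at most $|J|+|S|+Y+96\alpha^2n/D\le\alpha^3n/D$. ∎

### 3.2 General Budgets

**Theorem 2.** *Fix $0<c<1$ and put $z_c:=\Psi^{-1}\big(\frac{1+c^2}2\big)$. As $\alpha\to\infty$ with $\log n/\log\alpha\to\infty$,*
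$$\mathcal W(n,\alpha,c)\le\exp\big(-\alpha+(z_c+o(1))\sqrt\alpha\big).$$

*Proof.* Fix $z>z_c$, so that $\gamma+2\Psi(-z)<1$. Put $t:=\lfloor\alpha-z\sqrt\alpha\rfloor$. By Lemma 1 and Azuma–Hoeffding, outside a negligible event at most $(\Psi(-z)+\epsilon)n$ nodes have $N_v(t)\ge\alpha-1$. Every ordinary node that joins by time $t$ is among them.

If $R_t$ contains no hub, then ordinary nodes that join later have $\Delta(v)\le0$, by (6). On the event of Proposition 1 we then have, for all $s$ and small $\epsilon$,
$$\Phi(B_s)\le\big(\gamma+2\Psi(-z)+O(\epsilon)\big)n<n,$$
so $a$ does not win. By (5), the winning probability is at most $D^3e^{-t}+O(e^{-1.4\alpha})$. Since $\log D=o(\sqrt\alpha)$ and $z>z_c$ was arbitrary, the theorem follows. ∎

### 3.3 Tightness

We construct a graph with $j$ bribed centers, any one of which brings a win by staying silent until shortly after time $\mu$.

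**Theorem 3.** *Fix $0<c<1$ and an integer $j\ge1$ with $c^2>\frac{j-1}{j+1}$. As $\alpha\to\infty$ with $\log n/\log\alpha\to\infty$, we have $\mathcal W(n,\alpha,c)\ge(j-o(1))\,e^{4/3-\alpha}$. For $j=1$ this is attained by bribing only the center of a star.*

*Proof.* Let $Q$ be a clique on $q:=\lfloor c\sqrt n\rfloor-j$ nodes, except that $q:=0$ if $j=1$. Take centers $u_1,\dots,u_j$ and a set $X$ of $x:=\lceil(n-q)/(j+1)\rceil$ further nodes.

Join each node of $X$ to all the centers and to $j-1$ nodes of $Q$, using the nodes of $Q$ in cyclic order. For large $n$ we have $(j-1)x\le q(q-1)$, so each node of $Q$ has at most $q-1$ neighbors in $X$. At most $j(x-1)$ nodes remain. Attach them as leaves to the centers, at most $x-1$ to each. For $j=1$ the graph is a star.

Place $a$ first on $Q$ and on the centers, and last elsewhere. This is within the budget. Arrange the other alternatives arbitrarily. Designate at each node the pair formed by $a$ and the alternative just above it, or just below it if $a$ is first.

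A black node stays black until it rings, and also for as long as at least half of its neighbors are black. In particular, $Q$ is black forever. While a node has a strict majority of black neighbors, $a$ never moves down in its order, and it moves up at every ring until it is first.

Fix $0<\delta<1$. By Lemma 1(3) and Azuma–Hoeffding, with probability at least $1-j\exp(-2x/\alpha^2)$, more than half of the neighbors of each center ring at least $\alpha-1$ times by time $\mu+\delta$. Suppose that this happens and that some center $u_i$ has not rung by then.

While $u_i$ is black, all its neighbors have a strict black majority. For a node of $X$, at least $j$ of its $2j-1$ neighbors are black. So more than half of the neighbors of $u_i$ are black at time $\mu+\delta$. From then on, they and $u_i$ keep one another black. Hence all of $X$ eventually becomes black for good. Every center then has a strict black majority and becomes black, and the leaves follow.

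By independence and Lemma 1(1), some center has no ring by time $\mu+\delta$ with probability $(j+o(1))e^{-\mu-\delta}$. Since $\delta$ was arbitrary, the bound follows. ∎

## 4 Exact Winning Probability

We keep the notation of Section 3.1 and assume $\gamma<1/2$. Lemma 4 limits the number of hubs that can bring a win. Proposition 2 shows that such a hub must stay in $R_t$ almost until time $\mu$. Together they give Theorem 4.

### 4.1 Number of Decisive Hubs

Call a hub $u$ *decisive* if the nodes outside $S\cup\{u\}$ can be added to $S\cup\{u\}$ in some order so that the positive parts of the increments (1) sum to at most $5\epsilon n$. This property involves no randomness.

Suppose that $a$ wins on the event of Proposition 1. Then $R_{T_1}$ contains a hub $u$, since otherwise (2), (3) and (6) would give $n\le(\gamma+O(\epsilon))n$. This hub is decisive. Indeed, add the nodes in order of their joining times. With $u$ present from the start, each ordinary node has increment at most 0 by (B1), and each other node $v$ has increment at most $y(v)$.

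**Lemma 4.** *For sufficiently small $\epsilon$, there is at most one decisive hub if $\gamma<1/3$, and there are at most two if $\gamma<1/2$.*

*Proof.* Let $U$ be a set of $j\in\{2,3\}$ decisive hubs, and fix a witnessing order for each. Every $u\in U$ satisfies $n\le\Phi(S)+1+d(u)+5\epsilon n$. Hence $d(u)\ge(1-\gamma-O(\epsilon))n$.

Let $\phi(u)$ be the first member of $U\setminus\{u\}$ in the order of $u$, and let $P_u$ be the set of nodes that precede it in that order. The increment of $\phi(u)$ is at most $5\epsilon n$, and $|S|=o(n)$. So
$$d_{P_u}(\phi(u))\ge(1-\gamma-O(\epsilon))\,n/2.\tag{7}$$
We can label $U=\{u_1,\dots,u_j\}$ so that $\phi(u_i)=u_{i+1}$ for $i<j$. For $j=3$, this holds because a set of size 3 has no involution without fixed points.

Now work in the graph $G-U$ and start from $S$. In stage $i=1,\dots,j-1$, add the nodes of $P_{u_i}$ that are not yet present, in the order of $u_i$. Suppose that $x$ is added in stage $i$ and has $b$ neighbors in the current set. Let $w$ be the positive part of its increment in the order of $u_i$. Then $1+d(x)-2b-2d_{\{u_i\}}(x)\le w$. So adding $x$ changes the number of boundary edges in $G-U$ by
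$$d(x)-d_U(x)-2b\le w-d_{U\setminus\{u_i\}}(x).$$

Every node of $P_{u_i}$ is added in stage $i$ or earlier. Hence every edge between $u_{i+1}$ and $P_{u_i}$ is counted in one of the subtracted terms. The boundary starts at no more than $\Phi(S)$ and stays nonnegative. By (3) and (7),
$$(j-1)(1-\gamma)/2\le\gamma+O(\epsilon).$$
This gives $\gamma\ge1/3-O(\epsilon)$ for $j=2$, and $\gamma\ge1/2-O(\epsilon)$ for $j=3$. ∎

### 4.2 Survival Time of the Hub

A hub that rings slightly too early may already have made almost half of its neighbors black. We show that the neighbors which can stay black without the hub add too little to the potential.

Fix $0<\delta<1$ and put $T_2:=\alpha+\lceil\alpha^{1/3}\rceil$. Call $v$ *ready* if $N_v(T_2)\ge\alpha-1$. Nodes are ready independently, with probability $F(T_2)=\frac12+o(1)$.

Let $u$ be a hub, and let $K\subseteq V\setminus\{u\}$ have size at most $\alpha^3n/D$. We associate the following objects with the pair $(u,K)$.

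- $A$ is the smallest superset of $K$ that contains every ready small node having more than half of its neighbors in $A\cup\{u\}$. Note that $u\notin A$.
- $\Lambda$ is the set of neighbors $x$ of $u$ in $A\setminus K$ with $d(x)\in\{1,3\}$ and $d_A(x)<d(x)/2$.
- $\pi(x)$ is 1 for neighbors of $u$ of degree 2, is 2 for other neighbors of $u$, and is 0 for all other nodes.
- $\partial_u(A)$ is the number of edges leaving $A$ in $G-u$.

**Lemma 5.** *Outside a negligible event, the following hold for all such pairs $(u,K)$.*

1. *$\sum_{x\in A\setminus(K\cup\Lambda)}\pi(x)\le\partial_u(A)+7\epsilon n$.*
2. *At least $\delta|\Lambda|/2-\epsilon\delta n$ nodes of $\Lambda$ ring in $(\mu-2\delta,\mu-\delta]$.*

*Proof.* Fix $(u,K)$ and build $A$ from $K$ as follows. Repeatedly choose, by a fixed rule, an unexamined small node $x\notin K$ that has more than half of its neighbors in the current set together with $u$. Reveal whether $x$ is ready. *Accept* it into the set if it is, and *reject* it otherwise.

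Let $\beta(x)$ be the minimum of 2 and the number of neighbors of $x$ in the current set when $x$ is examined. Call an accepted node $x$ *pending* if it is adjacent to $u$, has degree 3 and has $\beta(x)=1$. Its *target* is its neighbor other than $u$ that was not yet in the set. If $d(x)<D^{1/3}$, let $\nu(x)$ be the number of pending nodes with target $x$ at the moment $x$ is examined. Otherwise put $\nu(x):=0$.

Each of the weights $w\in\{\beta,\nu\}$ is known before readiness is revealed, is at most $D^{1/3}$, and has total at most $2n$. Apply Azuma–Hoeffding to $\sum_x w(x)(\mathbf 1[x\text{ ready}]-F(T_2))$. Except with probability $2\exp(-\epsilon^2n/(2D^{2/3}))$, both weights satisfy
$$\sum_{x\text{ accepted}}w(x)\le\sum_{x\text{ rejected}}w(x)+3\epsilon n.\tag{8}$$

A pending node lies outside $\Lambda$ exactly when its target is accepted later. By (4), all but $\epsilon n$ of these nodes are counted on the left of (8) for $w=\nu$. The pending nodes counted on the right lie in $\Lambda$. So the pending nodes outside $\Lambda$ outnumber those inside by at most $4\epsilon n$, which gives
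$$\sum_{x\text{ pending},\ x\notin\Lambda}\pi(x)\le\sum_{x\text{ pending}}\beta(x)+4\epsilon n .$$

Every other accepted node outside $\Lambda$ has $\pi(x)\le\beta(x)$. Indeed, an accepted neighbor of $u$ lies in $\Lambda$ if its degree is 1, and has $\beta=1$ if its degree is 2. It has $\beta=2$ if its degree is at least 3 and it is not pending. Finally, the values $\beta(x)$ of the rejected nodes sum to at most $\partial_u(A)$. Thus (8) with $w=\beta$ gives part 1.

For part 2, condition on which nodes are ready. This determines $\Lambda$, and all its nodes are ready. They ring in the given interval independently. Each does so with probability at least $1-e^{-\delta}-o(1)\ge\delta/2$, since having no ring there only makes readiness less likely. So part 2 fails with probability at most $\exp(-\epsilon^2\delta^2n/2)$.

There are at most $D^3\exp\big(\alpha^3n\log(eD)/D\big)$ pairs $(u,K)$. Since $D^{1/3}\ge\alpha^4$ and $\log D=o(\alpha)$, a union bound completes the proof. ∎

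**Proposition 2.** *Let $\gamma<1/2$ and let $\epsilon$ be sufficiently small. The event that $a$ wins while $R_{\mu-2\delta}$ contains no hub is negligible.*

*Proof.* Assume the conclusions of Proposition 1 and Lemma 5. By Azuma–Hoeffding, we may also assume the following, outside a negligible event.

- (i) All but $\epsilon n$ nodes ring in $(\mu,T_2]$.
- (ii) For every hub and each $t\in\{\mu-\delta,T_2\}$, at most a fraction $F(t)+1/\alpha$ of its neighbors are paid or have $N_v(t)\ge\alpha-1$.

Suppose that $a$ wins and $R_{\mu-2\delta}$ contains no hub. Let $u$ be the hub in $R_{T_1}$. Let $K$ consist of $J$ and the large nodes of $B_{T_2}$ other than $u$. Then $S\subseteq K$, and $|K|\le\alpha^3n/D$ by Proposition 1. Form $A$ and $\Lambda$ from $(u,K)$. All nodes of $A\setminus K$ are ordinary. By (B1) and induction over the joining times, $B_{T_2}\setminus\{u\}\subseteq A$.

*An upper bound on the potential.* Build $A$ from $S\cup J$. First add the missing nodes of $B_{T_2}\setminus\{u\}$ in order of joining. Then add the rest of $A$ in the order of acceptance from Lemma 5.

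A large node $v$ raises each of $\Phi$ and $\partial_u$ by at most $y(v)+2$. When a node $x\in A\setminus K$ is added, more than half of its neighbors lie in the current set together with $u$. So it does not raise $\partial_u$, and it raises $\Phi$ by at most $\pi(x)$.

Hence $\partial_u(A)\le(\gamma+O(\epsilon))n$, and Lemma 5(1) gives
$$\Phi(A)\le(2\gamma+O(\epsilon))n+2|\Lambda|.\tag{9}$$

*A lower bound on the potential.* Let $A'$ be any set that contains $J$, all large nodes of $B_{T_2}$, and all ordinary nodes that are black at time $T_2$. We claim that
$$\Phi(A')\ge(1-5\epsilon)n.\tag{10}$$
All nodes black at time $T_2$ lie in $A'\cup R_{T_2}$, so we may apply Lemma 2 afresh from time $T_2$. A large node $v\notin A'$ joins at the same time as before, with increment at most $y(v)$. An ordinary node is not in $R_{T_2}$ and has no neighbor there, so its increment is at most 0. The final potential is $n$, which proves (10).

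*Nodes of $\Lambda$ lose their color.* Consider a ring of some $x\in\Lambda$ at a time in $(\mu-2\delta,\min\{\tau_u,T_2\}]$. Just before this ring, all black neighbors of $x$ lie in $A$, so they are fewer than half. By (B1),
$$x\text{ is not black after any such ring.}\tag{11}$$

*Case 1: $\tau_u>T_2$.* Obtain $A'$ from $A$ by deleting the nodes of $\Lambda$ that ring in $(\mu,T_2]$. By (11), inequality (10) applies to $A'$. By (1), each deletion lowers $\Phi$ by at least 2. So (9) and (i) give $\Phi(A')\le(2\gamma+O(\epsilon))n$. This contradicts (10), since $2\gamma<1$.

*Case 2: $\tau_u\le T_2$.* Inequality (10) applies to $A\cup\{u\}$, whose potential is at most $\Phi(A)+y(u)$. With (9), this gives $|\Lambda|\ge\kappa n$, where $\kappa:=(1-2\gamma)/4$.

By (ii) and Lemma 1(3), fewer than half of the neighbors of $u$ can have been black by time $\mu-\delta$. Hence $\tau_u>\mu-\delta$. By Lemma 5(2) and (11), at least $\delta\kappa n/4$ ready neighbors of $u$ are not black just before $\tau_u$. Using (ii) again, the number of black neighbors of $u$ at that moment is at most
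$$\big(\tfrac12+o(1)\big)d(u)-\delta\kappa n/4<d(u)/2 .$$
This contradicts (B1). ∎

**Theorem 4.** *Fix $c$, and let $\alpha\to\infty$ with $\log n/\log\alpha\to\infty$. In both the APD and the SPD model,*
$$\mathcal W(n,\alpha,c)=\begin{cases}(1+o(1))\,e^{4/3-\alpha}&\text{if }0<c<1/\sqrt3,\\[2pt](2+o(1))\,e^{4/3-\alpha}&\text{if }1/\sqrt3<c<1/\sqrt2.\end{cases}$$

*Proof.* The lower bounds are Theorem 3 with $j=1$ and $j=2$.

For the upper bounds, Section 4.1 and Proposition 2 show that, outside a negligible event, a win requires a decisive hub in $R_{\mu-2\delta}$. By Lemma 4, there is at most one decisive hub in the first range, and there are at most two in the second. By (5) at $t=T_0$ and Lemma 1(1), each lies in $R_{\mu-2\delta}$ with probability at most $(1+o(1))e^{-\mu+2\delta}$. Since $\delta$ was arbitrary, the theorem follows. ∎

## 5 Future Work

**Budgets Close to the Minimum Cost.** For $1/\sqrt2\le c<1$, Theorems 2 and 3 leave a factor $e^{O(\sqrt\alpha)}$ undetermined. Theorem 3 shows that no bound $Ce^{-\alpha}$ with an absolute constant $C$ holds for all $c<1$. We do not know whether $\mathcal W=O(e^{-\alpha})$ for each fixed $c<1$.

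**Few Alternatives.** Theorem 1 does not cover $3\le\alpha\le9$. It remains open whether $o(\sqrt n)$ paid nodes can win with high probability in this range.

## A Deferred Proofs

### A.1 Proof of Lemma 1

The variable $N_v(t)$ is Poisson with mean $t$ in APD, and binomial with parameters $\lfloor t/p\rfloor$ and $p$ in SPD. Part 1 follows directly, using $tp=O(1/\alpha)$ for $t\le2\alpha$.

In APD, $F$ is the distribution function of a sum of $\alpha-1$ independent exponential variables of mean 1. Part 2 is then the central limit theorem. The median of a sum of $m$ such variables is $m-1/3+o(1)$ [5], which here equals $\mu+o(1)$. By Stirling's formula, the density is $\Theta(\alpha^{-1/2})$ on $[\mu-1,\mu+1]$. Hence $F(\mu+\delta)-\frac12$ and $\frac12-F(\mu-\delta)$ are both $\Omega(\delta/\sqrt\alpha)$, which gives part 3.

For $t\le2\alpha$, the binomial and Poisson laws above are at total variation distance at most $(t+1)p=O(1/\alpha)$. So parts 2 and 3 hold in SPD as well. ∎

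### A.2 Proof of Lemma 3

*Part 1.* By (B2), a node outside $S^+$ that is black at some time up to $T_0$ lies in $R$.

Now let $v\in S^+\setminus S$. It has $\ell>(1+\epsilon)k$ neighbors outside $S^+$. Except with probability $\exp(-\Omega(\epsilon^2k))$, at most $\epsilon\ell/4$ of them lie in $R$. The union of these exceptional events over all such $v$ is negligible.

Up to time $T_0$, the node $v$ then has at most $k+\epsilon\ell/4$ black neighbors and at least $(1-\epsilon/4)\ell$ others. The second number is larger. By (B1), $v$ is black at time $T_0$ only if it has not rung, in which case $v\in R$.

*Part 2.* By (5) and Azuma–Hoeffding, $|R|\le\epsilon n/D$ outside a negligible event. The same bound holds for the number of nodes with $N_v(T_1)\ge\alpha-1$, because Lemma 1(1) gives
$$F(T_1)\le(3/4)^{\alpha-1}e^{\alpha/4}=e^{-\Omega(\alpha)}.$$
The number of paid nodes is also at most $\epsilon n/D$.

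Let $Z$ be $D^2/n$ times the sum, over the non-hubs in $R$, of their numbers of small neighbors. Then $Z$ is a sum of independent variables with values in $[0,1]$, and $\mathbb E[Z]\le D^3e^{-T_0}=o(1)$. Hence $\mathbb E[e^Z]\le2$, and $\mathbb P[Z>\epsilon D]\le2e^{-\epsilon D}$, which is negligible. So the last condition in the definition of $J$ also accounts for at most $\epsilon n/D$ nodes.

*Part 3.* By (5), the probability that two hubs lie in $R_{T_1}$ is at most $D^6e^{-2T_1}=O(e^{-1.4\alpha})$.

*Part 4.* Fix a large node $v$ of degree $d$ and an integer $t\ge T_0$. Put $i_0:=\lfloor d/t^3\rfloor+1$. For $i\ge i_0$ and large $\alpha$, (5) gives
$$\mathbb P[d_{R_t}(v)=i]\le\binom di e^{-ti}\le(t^3e^{1-t})^i\le e^{-ti/2}.$$
The expected contribution of $(t,v)$ to $Y$ is therefore at most $\sum_{i\ge i_0}ie^{-ti/2}\le e^{-ti_0/3}$. Moreover,
$$ti_0\ge\max\{t,D/t^2\}\ge\max\{t,D^{1/3}\}\ge(t+\alpha^4)/2 .$$
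Summing over $t$ and $v$ gives $\mathbb E[Y]=O(ne^{-\alpha^4/6})$. By Markov's inequality, the event $Y>n/D$ is negligible. ∎
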